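# A short convergence proof for stochastic incremental mirror descent with Nesterov smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the stochastic incremental mirror descent algorithm with Nesterov smoothing of Bitterlich and Grad we give a short, self-contained proof of the main convergence estimate. A whole sweep through the summands is handled by one tangent inequality for a convex function and one bound on the diameter of the sweep. No descent estimate for the individual steps is needed. The constant obtained never exceeds the original one. We also show that a relation between the two starting points, used tacitly in the original proof, cannot be omitted, and we give an estimate for arbitrary starting points. One further inequality covers the Bregman-proximal version of the algorithm.

**Keywords.** Mirror descent, random sweeping, incremental algorithm, Nesterov smoothing, Fenchel coupling

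## 1 Introduction

Mirror descent goes back to Nemirovski and Yudin [14] (see also [2], and [16] for dual averaging). Incremental methods, which treat the summands of an objective function one at a time, were analyzed for subgradient steps in [13], for approximate subgradients in [11] and for mirror steps in [3]. Boţ and Böhm [6] studied a version in which each summand is used or skipped at random. Bitterlich and Grad [5] replaced its subgradients by gradients of Nesterov's smooth approximations [15]. Their main result, [5, Theorem 3.12], bounds the expected best objective value after $N$ sweeps, and [5, Theorem 4.5] extends it to a scheme with a proximal step.

The proof in [5] follows the usual pattern for nonsmooth incremental methods, found also in [4, 13]. A descent estimate with a quadratic remainder is summed over the inner steps; this part is imported from [6]. A separate estimate of a double sum then moves the function values back to the start of the sweep, and a third one removes the smoothing. We know of no shorter published proof of the theorem.

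In this paper we show that the descent estimate can be dispensed with. We linearize a convex potential once, at the *end* of the sweep, where the remainder has the favorable sign and can be dropped. All that remains is to pass between points of the same sweep, and these lie within a distance of each other that is linear in the random variables. The proof of the main theorem therefore needs no three-point identity, descent lemma, Young inequality, second moment or double sum. It uses no result from [5] or [6].

The ingredients have well-known antecedents. The potential is the Fenchel coupling of [12]. Linearizing at the new point is the "be the leader" device of online learning [10], where it is combined with stability of the iterates [18]. Viewing a sweep as a single perturbed step is classical for differentiable summands [4, Section 1.2]. The closest use of this view that we know is by Gao, Rack and Stich [9, Section 4.1], who analyze deterministic incremental dual averaging for smooth summands at the ends of the sweeps. Smoothing is interpreted as an inexact oracle in [8]. Our contribution is to combine these ideas for random sweeps so that a single first-moment bound controls all displacement errors.

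## 2 Preliminaries

All spaces are Euclidean, and $A^*$ is the adjoint of a linear operator $A$. For $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ we write $\operatorname{dom}h$ for the effective domain, $\partial h$ for the subdifferential and $h^*(z)=\sup_x\{\langle z,x\rangle-h(x)\}$ for the conjugate. We call $h$ *$\beta$-strongly convex*, where $\beta>0$, if $h-\frac\beta2\|\cdot\|^2$ is convex.

Section 3 relies only on the following textbook facts about a proper, lower semicontinuous and $\beta$-strongly convex function $h$ (see [1, Chapters 4 and 5]).

* **(P1)** The function $h^*$ is finite, convex and differentiable, and $\nabla h^*$ is $(1/\beta)$-Lipschitz continuous. The point $\nabla h^*(z)$ is the unique maximizer of $\langle z,\cdot\rangle-h$, that is, the unique $x$ with $z\in\partial h(x)$.
* **(P2)** If $\bar x$ minimizes $h$, then $h(x)\ge h(\bar x)+\frac\beta2\|x-\bar x\|^2$ for all $x$.

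## 3 Convergence of the stochastic incremental algorithm with Nesterov smoothing

The setting is that of [5, Section 3].

**Problem 3.1.** *Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex. The task is*

$$\min_{x\in C}F(x),\qquad F:=\sum_{i=1}^m f_i, \tag{1}$$

*where each $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and has the form*

$$f_i(x)=\max_{u\in U_i}\{\langle A_ix,u\rangle-\phi_i(u)\}\qquad(x\in\operatorname{dom}f_i). \tag{2}$$

*Here $U_i\subseteq\mathbb R^p$ is convex and compact, $A_i:\mathbb R^n\to\mathbb R^p$ is linear, and $\phi_i$ is proper, convex and lower semicontinuous. Also given is a proper, lower semicontinuous, $\sigma$-strongly convex function $H$ with $\operatorname{cl}(\operatorname{dom}H)=C$ and $\operatorname{Im}\nabla H^*\subseteq\operatorname{dom}F$.*

**Definition 3.2.** Let $b_i:U_i\to\mathbb R$ be continuous and $1$-strongly convex, with minimal value $0$ attained at $u_i^c$ and maximal value $D_{U_i}$. The *Nesterov smoothing* of $f_i$ with parameter $\gamma>0$ is

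$$f_i^\gamma(x):=\max_{u\in U_i}\{\langle A_ix,u\rangle-\phi_i(u)-\gamma b_i(u)\}\qquad(x\in\mathbb R^n). \tag{3}$$

We use the abbreviations

$$L_i:=\max_{u\in U_i}\|A_i^*u\|,\qquad L:=\sum_{i=1}^mL_i,\qquad D:=\sum_{i=1}^mD_{U_i},$$

and $d_H(y,x,z):=H(y)-H(x)-\langle z,y-x\rangle$.

**Lemma 3.3.** *The function $f_i^\gamma$ is differentiable. For every $\psi\in\mathbb R^n$ the vector $v=\nabla f_i^\gamma(\psi)$ satisfies $\|v\|\le L_i$ and*

$$f_i(x)-f_i(y)\le\langle v,\psi-y\rangle+L_i\|x-\psi\|+\gamma D_{U_i}\qquad\forall x,y\in\operatorname{dom}f_i. \tag{4}$$

*Proof.* Apply (P1) to $\phi_i+\gamma b_i$, extended by $+\infty$ outside $U_i$. This gives differentiability and $v=A_i^*u$, where $u\in U_i$ is the maximizer in (3) at $\psi$. Hence $\|v\|\le L_i$.

Let $\bar u$ be a maximizer in (2) at $x$, and write $\ell_w:=\langle A_i\,\cdot\,,w\rangle-\phi_i(w)$. Then

$$f_i(x)-L_i\|x-\psi\|\le\ell_{\bar u}(\psi)\le\ell_u(\psi)+\gamma D_{U_i}\le f_i(y)+\langle v,\psi-y\rangle+\gamma D_{U_i}.$$

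The three steps use, in turn, that $\ell_{\bar u}$ is $L_i$-Lipschitz, that $u$ is optimal in (3) with $0\le b_i\le D_{U_i}$, and that $\ell_u(y)\le f_i(y)$. □

The following is [5, Algorithm 3.10], with the dual iterates renamed from $y_{i,k}$ to $z_{i,k}$.

**Algorithm 3.4**

> Take $x_0\in C\cap\operatorname{dom}F$, $z_{0,0}\in\mathbb R^n$ and positive numbers $t_k,\gamma_k$ $(k\ge0)$.
>
> **for** $k\ge0$ **do**
>
> $\quad\psi_{0,k}:=x_k$
>
> $\quad$**for** $i=1,\dots,m$ **do**
>
> $\qquad z_{i,k}:=z_{i-1,k}-t_k\frac{\epsilon_{i,k}}{p_i}\nabla f_i^{\gamma_k}(\psi_{i-1,k}),\qquad\psi_{i,k}:=\nabla H^*(z_{i,k})$
>
> $\quad$**end for**
>
> $\quad x_{k+1}:=\psi_{m,k},\qquad z_{0,k+1}:=z_{m,k}$
>
> **end for**
>
> Each $\epsilon_{i,k}$ takes values in $\{0,1\}$, has mean $p_i>0$ and is independent of $\psi_{i-1,k}$.

Every iterate takes only finitely many values, so all expectations below exist. The hypothesis $z_{0,0}\in\partial H(x_0)$ in the next statement is implicit in [5] and is discussed in Remark 3.7.

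**Theorem 3.5.** *Run Algorithm 3.4 with $z_{0,0}\in\partial H(x_0)$ and $\gamma_k=t_k\delta/\sigma$, where $\delta>0$. Put $q:=\max_i1/p_i$ and $K:=\delta D+(q+1)L^2$. Then for all $N\ge1$ and $y\in\mathbb R^n$*

$$\mathbb E\Big(\min_{0\le k\le N-1}F(x_k)-F(y)\Big)\le\frac{d_H(y,x_0,z_{0,0})+\frac K\sigma\sum_{k=0}^{N-1}t_k^2}{\sum_{k=0}^{N-1}t_k}. \tag{5}$$

*Moreover,*

$$K\le\delta\sum_{i=1}^mD_{U_i}+2\Big(\sum_{i=1}^m\|A_i\|\sqrt{2D_{U_i}+\|u_i^c\|^2}\Big)^2\Big(\Big(\sum_{i=1}^m\frac1{p_i^2}\Big)^{1/2}+1\Big). \tag{6}$$

*Inserting (6) into (5) gives the estimate of [5, Theorem 3.12].*

*Proof.* We may assume that $F(y)$ and $H(y)$ are finite, since otherwise (5) is trivial. The function

$$\Phi(z):=H(y)+H^*(z)-\langle z,y\rangle$$

is nonnegative and convex, with gradient $\nabla H^*(z)-y$. By (P1) we have $x_0=\nabla H^*(z_{0,0})$ and $\Phi(z_{0,0})=d_H(y,x_0,z_{0,0})$.

Fix $k$ and suppress it in the notation. Put $v_i:=\nabla f_i^\gamma(\psi_{i-1})$ and $w_i:=\epsilon_i/p_i\in[0,q]$, so that $z_{i-1}-z_i=tw_iv_i$. Since $\psi_j=\nabla H^*(z_j)$ for $0\le j\le m$ and $\nabla H^*$ is $(1/\sigma)$-Lipschitz, any two of the points $\psi_0,\dots,\psi_m$ are at distance at most

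$$r:=\frac t\sigma\sum_{i=1}^mw_iL_i,\qquad\text{and}\qquad\mathbb E\,r=\frac{tL}\sigma. \tag{7}$$

Summing (4) over $i$, with $x=x_k=\psi_0$ and $\psi=\psi_{i-1}$, gives

$$F(x_k)-F(y)\le\sum_{i=1}^m\langle v_i,\psi_{i-1}-y\rangle+Lr+\gamma D. \tag{8}$$

The tangent inequality for $\Phi$ at $z_m$ gives

$$\frac{\Phi(z_0)-\Phi(z_m)}t\ge\sum_{i=1}^mw_i\langle v_i,\psi_m-y\rangle\ge\sum_{i=1}^mw_i\langle v_i,\psi_{i-1}-y\rangle-qLr. \tag{9}$$

The sum in (8) and the last sum in (9) have the same expectation. Indeed, $\langle v_i,\psi_{i-1}-y\rangle$ is a function of $\psi_{i-1}$, while $w_i$ is independent of $\psi_{i-1}$ and has mean $1$. With (7) and $\gamma=t\delta/\sigma$ we obtain

$$t_k\,\mathbb E\big(F(x_k)-F(y)\big)\le\mathbb E\,\Phi(z_{0,k})-\mathbb E\,\Phi(z_{0,k+1})+\frac K\sigma t_k^2.$$

Sum over $k=0,\dots,N-1$, use $\Phi\ge0$ and bound each $F(x_k)$ from below by the minimum. This proves (5).

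For (6), note that (P2) gives $\|u-u_i^c\|\le\sqrt{2D_{U_i}}$ on $U_i$. Hence

$$L_i\le\|A_i\|\big(\sqrt{2D_{U_i}}+\|u_i^c\|\big)\le\sqrt2\,\|A_i\|\sqrt{2D_{U_i}+\|u_i^c\|^2},$$

and clearly $q\le(\sum_ip_i^{-2})^{1/2}$. □

Choosing a constant stepsize adapted to $N$ in (5) yields the usual rate.

**Corollary 3.6.** *In the setting of Theorem 3.5, assume $K>0$, let $x^*\in\operatorname{dom}H$ solve (1), and let $R>0$ be an upper bound for $d_H(x^*,x_0,z_{0,0})$. If $t_k=\sqrt{\sigma R/(KN)}$ for $0\le k\le N-1$, then*

$$\mathbb E\Big(\min_{0\le k\le N-1}F(x_k)-F(x^*)\Big)\le2\sqrt{\frac{RK}{\sigma N}}.$$

**Remark 3.7.** As printed, [5, Algorithm 3.10] imposes no relation between the two starting points. The proof given there, however, uses $z_{i-1,k}\in\partial H(\psi_{i-1,k})$ for all $i$ and $k$. For $i=1$ and $k=0$ this is our hypothesis.

Without it the estimate is false. Take $n=m=p=1$, $C=\mathbb R$, $H(x)=x^2/2$, $U_1=\{0\}$ and $\phi_1=0$. Then $F=0$ and both sides of (6) vanish. For $x_0=0$ and $z_{0,0}=y=1$ the estimate would read $0\le-1/(2\sum_kt_k)$.

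The proof above nevertheless covers arbitrary starting points. Let $e:=\|x_0-\nabla H^*(z_{0,0})\|$. In the sweep $k=0$ the diameter bound $r$ becomes $r+e$, and the later sweeps are unaffected. Thus (5) always holds with $d_H(y,x_0,z_{0,0})$ replaced by

$$H(y)+H^*(z_{0,0})-\langle z_{0,0},y\rangle+t_0(q+1)Le.$$

This expression equals $d_H(y,x_0,z_{0,0})$ when $z_{0,0}\in\partial H(x_0)$.

**Remark 3.8.** As in [5], the stepsizes are arbitrary, $C$ may be unbounded and $H$ need not be differentiable. Each $\epsilon_{i,k}$ has to be independent only of $\psi_{i-1,k}$, not of the whole past. When all $p_i$ are equal, $q$ is smaller than its counterpart $(\sum_ip_i^{-2})^{1/2}$ by the factor $\sqrt m$. We do not claim that $K$ is optimal.

## 4 Convergence of the Bregman-prox-scheme with Nesterov smoothing

The same sweep estimates apply in the setting of [5, Section 4].

**Problem 4.1.** *With the data of Problem 3.1 and a proper, convex, lower semicontinuous function $g$, minimize $F+g$ over $C$. Assume that $H$ is continuously differentiable on $\Omega:=\operatorname{int}(\operatorname{dom}H)$, that $\operatorname{Im}\nabla H^*\subseteq\Omega$ and that $\Omega\cap\operatorname{dom}g\ne\emptyset$.*

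For $x\in\Omega$ let $D_H(y,x):=d_H(y,x,\nabla H(x))$. Strong convexity gives $D_H(y,x)\ge\frac\sigma2\|y-x\|^2$, and (P1) gives $\nabla H(\nabla H^*(z))=z$ for all $z$. We also use the sum rule $\partial(tg+H)=t\,\partial g+\partial H$ for $t>0$. It holds because $\operatorname{dom}g$ meets the interior of $\operatorname{dom}H$ [17, Theorem 23.8].

**Algorithm 4.2** ([5, Algorithm 4.3])

> Take $x_0\in\operatorname{Im}\nabla H^*$, and $t_k,\gamma_k,\epsilon_{i,k}$ as in Algorithm 3.4.
>
> **for** $k\ge0$ **do**
>
> $\quad\psi_{0,k}:=x_k$
>
> $\quad$**for** $i=1,\dots,m$ **do**
>
> $\qquad\psi_{i,k}:=\nabla H^*\big(\nabla H(\psi_{i-1,k})-t_k\frac{\epsilon_{i,k}}{p_i}\nabla f_i^{\gamma_k}(\psi_{i-1,k})\big)$
>
> $\quad$**end for**
>
> $\quad x_{k+1}:=\arg\min_x\{t_kg(x)+D_H(x,\psi_{m,k})\}$
>
> **end for**

**Theorem 4.3.** *Run Algorithm 4.2 with $\gamma_k=t_k\delta/\sigma$, where $\delta>0$, and put $K':=\delta D+(q+\frac32)L^2$. Then for all $N\ge1$ and $y\in\mathbb R^n$*

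$$\mathbb E\Big(\min_{0\le k\le N-1}(F+g)(x_{k+1})-(F+g)(y)\Big)\le\frac{D_H(y,x_0)+\frac{K'}\sigma\sum_{k=0}^{N-1}t_k^2}{\sum_{k=0}^{N-1}t_k}.$$

*Proof.* We may assume that $F(y)$, $g(y)$ and $H(y)$ are finite, and we keep the notation of the previous proof. Suppose $x_k\in\operatorname{Im}\nabla H^*$, as is the case for $k=0$. With $z_i:=\nabla H(\psi_i)$ the inner loop is that of Algorithm 3.4. Hence (7) and (9) hold, and $\Phi(z_i)=D_H(y,\psi_i)$.

By the sum rule, optimality of $x_{k+1}$ means that $z_m-ts\in\partial H(x_{k+1})$ for some $s\in\partial g(x_{k+1})$. Thus $x_{k+1}=\nabla H^*(z_m-ts)$ lies in $\operatorname{Im}\nabla H^*$ too, and $\nabla H(x_{k+1})=z_m-ts$. Put $\rho:=\|x_{k+1}-\psi_m\|$. Expanding the definition of $D_H$ (the three-point identity of [7]) gives

$$\begin{aligned}D_H(y,\psi_m)-D_H(y,x_{k+1})&=t\langle s,x_{k+1}-y\rangle+D_H(x_{k+1},\psi_m)\\&\ge t\big(g(x_{k+1})-g(y)\big)+\frac\sigma2\rho^2.\end{aligned} \tag{10}$$

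Since $\|x_{k+1}-\psi_{i-1}\|\le r+\rho$, summing (4) with $x=x_{k+1}$ gives

$$F(x_{k+1})-F(y)\le\sum_{i=1}^m\langle v_i,\psi_{i-1}-y\rangle+L(r+\rho)+\gamma D. \tag{11}$$

Combine (9), (10) and (11) in expectation as before, and use $tL\rho-\frac\sigma2\rho^2\le\frac{t^2L^2}{2\sigma}$. The result is

$$t_k\,\mathbb E\big((F+g)(x_{k+1})-(F+g)(y)\big)\le\mathbb E\,D_H(y,x_k)-\mathbb E\,D_H(y,x_{k+1})+\frac{K'}\sigma t_k^2.$$

Summing over $k=0,\dots,N-1$ and using $D_H\ge0$ completes the proof. □

**Remark 4.4.** The constant in [5, Theorem 4.5] is the right-hand side of (6) with the final summand $1$ replaced by $\frac32+m$. By the bounds on $L_i$ and $q$ used for (6), Theorem 4.3 implies that theorem and shows that the term $m$ can be removed.

## 5 Conclusions

The main estimate of Bitterlich and Grad follows from the diameter bound (7) and the two inequalities (8) and (9), whose leading sums agree in expectation. The smoothing enters only through the comparison of two maximizers in Lemma 3.3, and the modulus of strong convexity of $H$ enters the analysis only through (7). A proximal step at the end of the sweep requires the single additional inequality (10). In both cases the constants are at most those of [5].
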